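# Structured Prediction with Rational Losses: A Consistency Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the *rational losses*, the sequence losses computed by weighted finite-state transducers, by the dimension that a consistent convex surrogate requires. For a transducer with $D$ states and sequences of length at most $l$, there are only two cases. Either the loss is an inner product of finite-state *counting features*, and it has an efficiently computable surrogate of dimension $O(l^D)$ with an $\mathcal H$-consistency bound whose constant is polynomial. Or, once a suitable prediction cost is added, every consistent convex surrogate has dimension exponential in $l$, whatever the decoding rule. No cost is needed for transducers that treat letters symmetrically. Which case holds is decidable. The proof rests on a growth theorem of independent interest: no finitely generated algebra of matrices over non-commutative real or complex power series has intermediate growth.

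## 1 Introduction

Predicted sequences are evaluated in many ways: by matching positions, shared $n$-grams, common subsequences, correct segments, or sums over alignments. Weighted transducers compute all of these [Cortes et al., 2004], and automata algorithms compute gradients of surrogate losses built on them [Cortes et al., 2018].

Mao, Mohri, and Zhong [2023] sought surrogates that are both consistent and efficient. They proved $\mathcal H$-consistency bounds for arbitrary target losses and gave gradient algorithms for rational losses. The two results concern different hypothesis sets, however. The bounds assume a symmetric and complete set, whose scores at a point fill a space of exponential dimension. The algorithms assume Markovian features, whose scores fill a space of polynomial dimension. For which rational losses can both properties hold together? What features do those losses need? Can we tell from the transducer?

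We answer these questions for arbitrary transducers, with signed weights, insertions and deletions.

**Previous work.** Ramaswamy and Agarwal [2016] introduced the convex calibration dimension of a loss. They showed that it is at most the rank of the loss matrix, and nearly equal to it when a fully supported distribution makes all predictions tie. Specific losses have since been analyzed individually, most recently the $F_1$ and Jaccard losses [Zhang, 2026a,b]. We take the link between dimension and rank from this literature. Our contribution is to determine how that rank can grow for a transducer, and which transducers keep it small. Appendix A gives further references.

**Structure of the paper.** We introduce counting losses and state the dichotomy (Section 3). We then give negative results for all other rational losses (Section 4), surrogates and gradient computations for counting losses (Section 5), and a decision procedure (Section 6).

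## 2 Preliminaries

**Rational losses.** Let $\Delta$ be a finite alphabet and $\mathcal Y_l$ the set of sequences of length at most $l$. A weighted transducer $\mathcal U$ has $D$ states, real initial and final weights, and finitely many real-weighted transitions. Each transition reads a letter of the prediction $y'$, a letter of the label $y$, or one of each. The total weight of the paths reading $(y',y)$ is $\mathcal U(y',y)$.

The associated loss is $\ell=1-\overline\ell$, where $\overline\ell$ is an increasing affine rescaling of $\mathcal U$ with values in $[0,1]$ on $\mathcal Y_l\times\mathcal Y_l$. We write
$$r(l)=\operatorname{rank}\,[\mathcal U(y',y)]_{y',y\in\mathcal Y_l}.$$
Asymptotic notation is in $l$, with $\mathcal U$ fixed.

**Prediction costs.** Decoders commonly add a term that depends only on the prediction, such as a length penalty or a lattice weight. For $c\colon\mathcal Y_l\to\mathbb R$, let $\ell_c(y',y)=\ell(y',y)+c(y')$.

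**Balanced transducers.** We call $\mathcal U$ *balanced* if, for every $m$, the sum $\sum_{y\in\Delta^m}\mathcal U(y',y)$ depends on $y'$ only through its length. This holds whenever the weighted transitions are invariant under permutations of $\Delta$. Examples are the Hamming, $n$-gram and gappy $n$-gram similarities, and alignment models with match, mismatch and gap weights.

**Consistency guarantees.** A convex surrogate of dimension $d$ consists of a convex set $C\subseteq\mathbb R^d$, convex functions $\mathsf L(\cdot,y)\colon C\to\mathbb R_+$, and an arbitrary decoding map $\psi$ from $C$ to predictions.

**Definition 1** (Calibration). *A surrogate is* calibrated *for $\ell$ if, for every label distribution $p$ and every minimizing sequence $(u_n)$ of $u\mapsto\mathbb E_p\mathsf L(u,y)$, the prediction $\psi(u_n)$ eventually minimizes $\mathbb E_p\ell(\cdot,y)$. The least dimension of a calibrated convex surrogate is $\operatorname{CCdim}(\ell)$.*

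An $\mathcal H$-consistency bound [Awasthi et al., 2022] states that, for all distributions and all $h\in\mathcal H$,
$$\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\mathcal M_{\ell,\mathcal H}\le\Gamma\big(\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H}+\mathcal M_{\mathsf L,\mathcal H}\big),\tag{1}$$
where $\Gamma$ is continuous at $0$ and $\Gamma(0)=0$. Here $\mathcal R$ is the expected loss, $\mathcal R^*$ its infimum over $\mathcal H$, and $\mathcal M$ the minimizability gap. Each three-term expression equals the expected conditional regret relative to $\mathcal H$.

Taking a distribution supported on one input shows that Bayes-consistency implies calibration. So does (1), provided that $\mathcal H$ can produce every prediction at that input.

We study two quantities:
$$\kappa(l)=\max_c\operatorname{CCdim}(\ell_c),\qquad \kappa_0(l)=\max_{m,m'\le l}\operatorname{CCdim}\big(\ell|_{\Delta^{m'}\times\Delta^m}\big).$$
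In the first, the surrogate may depend on the cost. In the second, there is no cost and the lengths are prescribed. The following lemma is essentially due to Ramaswamy and Agarwal [2016]. Appendix B gives a proof.

**Lemma 2.** *We have $r(l)-2\le\kappa(l)\le r(l)$ and $\kappa_0(l)\le r(l)$. If $\mathcal U$ is balanced, then $\kappa_0(l)\ge r(l)/(l+1)^2-2$.*

## 3 Dichotomy for rational losses

Let $z$ be a symbol and $M$ a finite set of *markers*. Let $\Omega_D$ be the set of words
$$z^{n_1}m_1\,z^{n_2}m_2\cdots z^{n_j}m_j,\qquad 1\le j\le D,\quad n_i\ge0,\quad m_i\in M.$$
Such a word records at most $D$ integers and a bounded amount of other information.

**Definition 3** (Counting losses). *A* counting transducer of depth $D$ *is a weighted transducer $\mathcal T$ that writes a word for each letter it reads, and possibly a final word, with all complete outputs in $\Omega_D$. We call $\mathcal U$ a* counting loss of depth $D$ *if, for such a $\mathcal T$ and some weighted transducer $\mathcal T'$,*
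$$\mathcal U(y',y)=\sum_{\omega\in\Omega_D}\mathcal T'(y',\omega)\,\mathcal T(y,\omega)\qquad\text{for all }y',y\in\Delta^*.\tag{2}$$

On $\mathcal Y_l$, the outputs of $\mathcal T$ have length $O(l)$, so only $O(l^D)$ features $\mathcal T(\cdot,\omega)$ are non-zero. For the Hamming loss, a feature records a position and a letter. For an $n$-gram loss, it is a single marker. For exact segment matches in tagging, it records a start, a length and a type. Our main result is that features of this kind are the only way to avoid exponential dimension.

**Theorem 4 (Dichotomy).** *For every transducer $\mathcal U$ with $D$ states, exactly one of the following holds.*

1. *$\mathcal U$ is a counting loss of depth $D$, and $r(l)$, $\kappa(l)$ and $\kappa_0(l)$ are all $O(l^D)$.*
2. *$\mathcal U$ is not a counting loss of any depth, and there is $\theta>1$ such that $r(l)\ge\theta^l$ and $\kappa(l)\ge\theta^l$ for all large $l$. If $\mathcal U$ is balanced, then also $\kappa_0(l)\ge\theta^l$ for all large $l$.*

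The proof is in Appendix D. The exponent $D$ is optimal for $r$ and $\kappa$ when $|\Delta|\ge2$. Indeed, a chain of $D$ states counts the sets of $D-1$ positions at which two sequences of equal length agree. On $\Delta^m$, this is the Gram matrix of features that include $\binom m{D-1}$ independent ones, so $r(l)\ge\binom{l+1}D$.

The difficulty is that the two tapes advance at unrelated speeds and that path weights can cancel. We handle this by viewing the transducer as an automaton on $y$ whose weights are power series in the letters of $y'$.

Let $k$ be $\mathbb R$ or $\mathbb C$, and let $S=k\langle\!\langle x_b:b\in\Delta\rangle\!\rangle$ be the ring of power series in non-commuting variables. A *specialization* is a homomorphism $\sigma\colon S\to M_N(k[[t]])$ given by $x_b\mapsto tX_b$, with $X_b\in M_N(k)$. It is applied to matrices entrywise.

**Theorem 5 (Growth theorem).** *Let $R\subseteq M_D(S)$ be a finitely generated unital $k$-algebra, and let $R_l$ be the span of the products of at most $l$ generators. Let $\gamma(l)$ be the dimension of $R_l$ after all terms of degree greater than $l$ are deleted. If $\liminf\gamma(l)^{1/l}=1$, then some specialization $\sigma$ satisfies $(R\cap\ker\sigma)^D=0$.*

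Thus, unless the growth is exponential, the non-commuting variables can be replaced by one commuting variable, up to a nilpotent ideal. The algebra then satisfies a polynomial identity, so $\dim R_l$ is polynomially bounded [Berele, 1982]. In (2), the single variable gives rise to the counter and the nilpotency bounds the number of markers.

The proof is in Appendix C. Subexponential growth lets us assign a measure to each submodule of $S^D$. The submodules with the largest measure per generator are preserved by $R$, and they satisfy chain conditions that fail in $S^D$ as a whole.

## 4 Non-counting losses

Markovian features of order $p$ give scores that are sums, over positions, of functions of $p$ consecutive letters. At a fixed input, these scores lie in a linear space of dimension at most $l|\Delta|^p$. Since (1) implies calibration, Theorem 4 gives the following.

**Corollary 6 (Negative result for Markovian features).** *Let $\mathcal U$ be balanced and not a counting loss. For all large $l$, there are $m,m'\le l$ such that the following holds for predictions in $\Delta^{m'}$ and labels in $\Delta^m$. If $\mathcal H$ is a linear hypothesis set with Markovian features of order $p$ that can produce every prediction, and some non-negative surrogate convex in the scores satisfies (1), then $p=\Omega(l)$.*

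This covers the structured logistic and sum-exponential losses of Mao et al. [2023], whose gradient algorithms take time exponential in $p$. If every transition reads one letter from each tape, the blocks with $m\ne m'$ vanish, so $m=m'$ as in their setting.

For unbalanced transducers, the cost in the definition of $\kappa$ cannot be dropped. The reason is that a loss can hide its rank in predictions that are never optimal.

**Proposition 7.** *There is a rational loss with $\operatorname{CCdim}(\ell)=2^{\Theta(\sqrt l)}$ on $\mathcal Y_l$. Given a transducer with integer weights, it is undecidable whether $\operatorname{CCdim}(\ell)$ is polynomially bounded.*

The proof is in Appendix E.

## 5 Counting losses

### 5.1 $\mathcal H$-consistency bounds

Once the structure (2) is known, standard low-rank constructions apply. Let $\mathcal G$ be a family of maps $g\colon\mathcal X\to\mathbb R^d$ with $\{g(x):g\in\mathcal G\}=\mathbb R^d$ for all $x$. Each $g$ defines scores $h(x,y')$, and the prediction maximizes $h(x,y')-c(y')$. Let $\mathcal H$ be the resulting hypothesis set.

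The first surrogate regresses the counting features. Scale $\mathcal T'$ so that (2) equals $\overline\ell$ up to an additive constant, and set
$$\mathsf L_{\rm quad}=\sum_\omega\big(g_\omega(x)-\mathcal T(y,\omega)\big)^2,\qquad h(x,y')=\sum_\omega\mathcal T'(y',\omega)\,g_\omega(x),$$
where $\omega$ ranges over the features that are non-zero on $\mathcal Y_l$.

The second is a logistic loss on a few *anchor* predictions. Let $d\le r(l)+1$ be the rank of $\overline\ell$, and let $a_1,\dots,a_d$ index the rows of a $d\times d$ submatrix of largest absolute determinant. By Cramer's rule,
$$\overline\ell(y',\cdot)=\sum_j\lambda_j(y')\,\overline\ell(a_j,\cdot)\qquad\text{with }|\lambda_j(y')|\le1.$$
Set
$$\mathsf L_{\log}=\frac1d\sum_{j=1}^d\Big[\overline\ell(a_j,y)\log\big(1+e^{-g_j(x)}\big)+\ell(a_j,y)\log\big(1+e^{g_j(x)}\big)\Big],\qquad h(x,y')=\sum_{j=1}^d\frac{\lambda_j(y')}{1+e^{-g_j(x)}}.$$

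**Theorem 8 ($\mathcal H$-consistency bounds for counting losses).** *For a counting loss with $D$ states, both surrogates are convex and have dimension $O(l^D)$. For every cost $c$, they satisfy (1) with target $\ell_c$, where*
$$\Gamma(t)=2\max_{y'}\|\mathcal T'(y',\cdot)\|_2\sqrt t\quad\text{for }\mathsf L_{\rm quad},\qquad\Gamma(t)=d\sqrt{2t}\quad\text{for }\mathsf L_{\log}.$$

The proof is in Appendix E. Neither surrogate depends on $c$. Moreover, $\mathsf L_{\log}$ equals $\log2$ at $g=0$ and its gradient has $\ell_1$-norm at most one, so no exponential factor is hidden in its scale.

### 5.2 Optimization

The gradient of $\mathsf L_{\rm quad}$ requires the vector $\mathcal T(y,\cdot)$. A forward pass over pairs of a state and an output prefix computes it in polynomial time. The gradient of $\mathsf L_{\log}$ requires the $d$ values $\mathcal U(a_j,y)$, which take $O(dl^2)$ arithmetic operations.

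The anchors, the selected columns and the rescaling of $\mathcal U$ form a polynomial-size description that depends only on $\mathcal U$ and $l$. We do not claim that this description can always be found efficiently. Given it, each score is computable in polynomial time, and so is decoding over an explicit candidate list. Maximization over all of $\mathcal Y_l$ is a separate problem, which we do not address.

## 6 Deciding the dichotomy

Extend $\mathcal U$ linearly in its second argument to polynomials in the letters. Let $s_n(f_1,\dots,f_n)=\sum_\pi\operatorname{sgn}(\pi)f_{\pi(1)}\cdots f_{\pi(n)}$ be the standard polynomial.

**Theorem 9 (Criterion).** *A transducer with $D$ states defines a counting loss if and only if*
$$\mathcal U\Big(y',\ u\prod_{i=1}^Ds_{2D}(y_{i,1},\dots,y_{i,2D})\,v\Big)=0\tag{3}$$
*for all words $y',u,v,y_{i,j}$. For weights in $\mathbb Q$, this condition is decidable.*

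The proof is in Appendix F. As an example, take $|\Delta|\ge2$ and the one-state alignment model with non-negative gap, match and mismatch weights $w,w_1,w_0$, where $w_1\ne w_0$. Reading the label letter $a$ contributes a power series whose linear part is
$$(w^2+w_0)\sum_bx_b+(w_1-w_0)x_a.$$
For $D=1$, condition (3) says that these series commute. They do not, since for distinct letters their linear parts are not proportional. The model is balanced, so Corollary 6 applies. This includes the zero-one loss, the similarity $w_0^{\rm Hamming}$, and the letter-symmetric case of the stochastic edit model of Ristad and Yianilos [1998].

## 7 Conclusion

Up to prediction costs, a rational loss has a consistent convex surrogate of subexponential dimension exactly when it is a counting loss. In that case polynomial dimension, polynomial constants and efficient gradients are available together. These results concern exact consistency; a fixed regret tolerance can be much cheaper [Zhang, 2026b]. We leave open the classification under such a tolerance, and the dichotomy for transducers with insertions and deletions restricted to pairs of equal length.

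## A Related work

**Consistent surrogates.** Quadratic surrogates for factorized losses are standard [Ramaswamy and Agarwal, 2016, Ciliberto et al., 2016], and Osokin et al. [2017] stressed the need to control their constants. Our logistic surrogate combines binary probability estimation, as in Zhang et al. [2020], with the barycentric spanners of Awerbuch and Kleinberg [2008]. Mohri and Zhong [2026] improve the rates of Mao et al. [2023] from square-root to linear, which is a separate question from dimension.

**Growth.** For regular and context-free languages, subexponential growth characterizes bounded languages [Bridson and Gilman, 2002]. Theorem 4 is an analogue for the rank of a weighted two-tape automaton. Two scalar power series either commute or generate a free algebra [Cohn, 2006]; we know of no earlier version of Theorem 5 for matrices. Lemma 10 below belongs to Cohn's theory of power series rings, and we prove it for completeness. Lemma 11 adapts normalized dimensions along Følner subspaces [Elek, 2003] and the maximal-slope argument of Harder and Narasimhan [1975].

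**Results used.** Besides textbook algebra, we use the following.

- **(F1)** The algebra generated by generic $N\times N$ matrices embeds in a division ring, and no non-zero polynomial of degree less than $N$ vanishes on those matrices (Amitsur; see Worrell [2013, Propositions 1 and 2]).
- **(F2)** If a finitely generated algebra has at most linear growth, then its prime radical is nilpotent, and the quotient by the radical is a finite module over its center [Small et al., 1985].
- **(F3)** A finitely generated algebra satisfying a polynomial identity has polynomially bounded growth [Berele, 1982].
- **(F4)** A finite-dimensional simple algebra over $\mathbb C(z)$ is a matrix algebra over a field (Tsen). The polynomial $s_{2D}$ vanishes on $m\times m$ matrices over a commutative ring for $m\le D$ (Amitsur–Levitzki).
- **(F5)** It is decidable whether two multitape automata have the same number of accepting paths on every input [Harju and Karhumäki, 1991].

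## B Proof of Lemma 2

For the upper bounds, apply the quadratic surrogate to a rank factorization of $\mathcal U$. Its analysis in Appendix E holds for any factorization.

For the lower bounds, suppose that all predictions tie under a fully supported $p$, and that $(\mathsf L,\psi)$ is calibrated in dimension $d$. We show that the corresponding matrix of $\mathcal U$ has rank at most $d+2$.

Passing to its affine hull, assume that $C$ has non-empty interior, and set $\mathsf L=+\infty$ outside $C$. The function
$$\Phi\big((w_y)_y\big)=\inf_u\sum_yp_y\mathsf L(u+w_y,y)$$
is convex, non-negative and finite near $0$. It therefore has a subgradient $(p_yv_y)_y$ at $0$. For all $u_y\in C$ and $u\in\mathbb R^d$,
$$\sum_yp_y\mathsf L(u_y,y)\ge\Phi(0)+\sum_yp_y\langle v_y,u_y-u\rangle.$$
Hence $\sum_yp_yv_y=0$, and the numbers $b_y=\inf_{u\in C}[\mathsf L(u,y)-\langle v_y,u\rangle]$ are finite with $\sum_yp_yb_y\ge\Phi(0)$.

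Put $\widetilde{\mathsf L}(u,y)=\mathsf L(u,y)-\langle v_y,u\rangle-b_y\ge0$. A minimizing sequence $(u_n)$ for $p$ then satisfies $\widetilde{\mathsf L}(u_n,y)\to0$ for every $y$. It is thus minimizing for every distribution $q$ with $\sum_yq_yv_y=0$. Along a subsequence, $\psi(u_n)$ is a fixed prediction $a$, which must be optimal for all such $q$.

Let $\xi$ satisfy $\sum_y\xi_y=0$ and $\sum_y\xi_yv_y=0$. Taking $q=p\pm\epsilon\xi$ and using the tie at $p$ shows that $\xi$ is orthogonal to $\mathcal U(a,\cdot)-\mathcal U(y',\cdot)$ for all $y'$. These differences therefore span a space of dimension at most $d+1$, and the rank is at most $d+2$.

For $\kappa$, take $p$ uniform and $c(y')=-\mathbb E_p\ell(y',y)$. For $\kappa_0$, one of the $(l+1)^2$ length blocks has rank at least $r(l)/(l+1)^2$, and balance gives the tie under the uniform distribution. ∎

## C Proof of the growth theorem

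### C.1 Modules over power series

The *order* of a series, vector or matrix is the least degree of a non-zero term. Let $F_n$ denote the vectors of order at least $n$, and $\mathfrak m$ the ideal of series without constant term.

A *module* is a finitely generated right submodule of some $S^n$. Matrices act on the left. The *rank* $\operatorname{rk}Z=\dim_kZ/Z\mathfrak m$ equals the size of any basis and is at most the size of any generating set. A module is *full* if it lies in no module of smaller rank. A *kernel* is the set of columns annihilated by a family of matrices.

**Lemma 10.**

(a) *Every module $Z$ satisfies $Z=\bigcap_n(Z+F_n)$ and has a basis $(g_i)$ with*
$$\operatorname{ord}\sum_ig_is_i=\min_i(\operatorname{ord}g_i+\operatorname{ord}s_i).\tag{4}$$
*We write $\deg Z=\sum_i\operatorname{ord}g_i$.*

(b) *For any matrix $C$, the set $Z\cap\ker C$ is a module, and $\operatorname{rk}Z=\operatorname{rk}CZ+\operatorname{rk}(Z\cap\ker C)$. If $C$ is injective, there is $\tau$ with $\operatorname{ord}Cu\le\operatorname{ord}u+\tau$ for all $u$.*

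(c) *If $Z$ is full, $Z\subsetneq Z'$ and $\operatorname{rk}Z'=\operatorname{rk}Z$, then $\deg Z'<\deg Z$.*

(d) *Every kernel is defined by a finite subfamily. Every nilpotent set $\mathfrak n\subseteq M_D(S)$ satisfies $\mathfrak n^D=0$.*

(e) *Let $Y\subseteq S^D$ be a kernel invariant under an algebra $R$. There are matrices $P,P'$, where $P$ has $D-\operatorname{rk}Y$ rows, such that $PP'=1$, $\ker P=Y$, and $Pa=(PaP')P$ for all $a\in R$. In particular, $a\mapsto PaP'$ is a homomorphism.*

*The mirror statements hold for rows.*

*Proof.* (a) Order the monomials $e_iw$ first by the length of $w$, then lexicographically by $(i,w)$. Let $\operatorname{lm}(u)$ be the least monomial occurring in $u\ne0$. Then $\operatorname{lm}(us)=\operatorname{lm}(u)\operatorname{lm}(s)$.

Let $B$ be the set of prefix-minimal leading monomials of elements of $Z$, and choose $g_b\in Z$ with $\operatorname{lm}(g_b)=b$. No element of $B$ is a prefix of another, so the non-zero terms of $\sum_bg_bs_b$ have distinct leading monomials. This gives (4) and the uniqueness of such expansions. Infinite sums converge, since $B$ has finitely many elements of each length.

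If $0\ne u\in\bigcap_n(Z+F_n)$, then $\operatorname{lm}(u)=bw$ for some $b\in B$. Subtracting a scalar multiple of $g_bw$ raises the leading monomial. Iterating gives $u=\sum_bg_bs_b$.

The linear map sending $u\in Z$ to the constant terms of its coefficients $s_b$ vanishes on $Z\mathfrak m$, and its image contains every unit vector. Hence $B$ is finite, and (a) follows.

(b) The module $CZ$ is free, so $Z\cong(Z\cap\ker C)\oplus CZ$. If $C$ is injective, write the basis of its image as $g_i=Cu_i$. Then every $u$ has the form $\sum_iu_is_i$, and (4) gives the claim with $\tau=\max_i\operatorname{ord}g_i$.

(c) Write $g_i=\sum_jg'_js_{ji}$. By (4), $s_{ji}\ne0$ implies $\operatorname{ord}g_i\ge\operatorname{ord}g'_j$. Any $m$ of the $g_i$ involve at least $m$ of the $g'_j$, since otherwise replacing them would contradict fullness. Hall's theorem gives a bijection $\pi$ with $\operatorname{ord}g_i\ge\operatorname{ord}g'_{\pi(i)}$.

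If all these are equalities, then $Z$ and $Z'$ have equally many leading monomials of each length, and therefore the same ones. The division procedure in (a) then gives $Z'=Z$.

(d) By (b), intersecting a module with the kernel of a matrix either leaves it unchanged or lowers its rank. This proves the first claim, and shows that a chain of kernels in $S^D$ has at most $D$ strict steps. The kernels of $\mathfrak n^j$ increase strictly until they reach $S^D$, which proves the second.

(e) By (d), $S^D/Y$ is isomorphic to the image of a matrix, so it is free. Let $P$ be the quotient map and $P'$ a section. Since $a(1-P'P)$ maps into $Y$, we have $Pa=PaP'P$. ∎

### C.2 An invariant module

Let $R$ satisfy the hypothesis of Theorem 5, and let $J$ be the ideal of its elements with zero constant term. For $I\subseteq R$, write $IZ=\sum_{a\in I}aZ$.

**Lemma 11.** *There is a non-zero $R$-invariant module $Z\subseteq S^D$ such that:*

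(i) *for every two-sided ideal $I$ with $IZ\ne0$, there is $n$ with $J^nZ\subseteq IZ$;*

(ii) *either $JZ=0$, or $J^nZ\ne0$ for all $n$.*

*Proof.* **Step 1: a measure on modules.** Let $\pi_l$ denote reduction modulo $F_{l+1}$. Let $W_l=\pi_l(R_lk^D)$ be the span of the truncated columns of elements of $R_l$, and let $w(l)=\dim W_l$. Then $w$ is positive and non-decreasing, and $w(l)\le D\gamma(l)$.

For each $i\ge2$, there is $l_i\ge i$ with
$$w(l_i-i)\ge(1-1/i)\,w(l_i),\tag{5}$$
since otherwise $\liminf w(l)^{1/l}>1$. All limits below are over $l=l_i$, along a fixed non-principal ultrafilter.

For a module $Z\subseteq(S^D)^n$ and an integer $\tau\ge0$, define
$$\mu_\tau(Z)=\lim\frac{\dim\big(W_l^n\cap\pi_l(Z+F_{l+1-\tau})\big)}{w(l)},\qquad\mu(Z)=\sup_\tau\mu_\tau(Z).$$
The quantity $\mu_\tau$ is non-decreasing in $\tau$. Thus $\mu$ is monotone and additive on external direct sums, and $\mu(S^D)=1$.

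Reduction modulo $F_{l+1-\tau}$ maps $W_l$ onto a space containing $W_{l-\tau}$. Its kernel has dimension at most $w(l)-w(l-\tau)$, so (5) gives $\mu(0)=0$.

We claim that every $n'\times n$ block matrix $C$ with blocks in $R$ satisfies
$$\mu(Z)\le\mu(CZ)+\mu(Z\cap\ker C).\tag{6}$$
Suppose the blocks lie in $R_b$. Let $E=W_l^n\cap\pi_l(Z+F_{l+1-\tau})$ and $E'=E\cap\pi_l(R_{l-b}k^D)^n$. By (5), $E'$ has codimension $o(w(l))$ in $E$. Moreover,
$$CE'\subseteq W_l^{n'}\cap\pi_l(CZ+F_{l+1-\tau}).$$

To bound the kernel of $C$ on $E'$, take a basis $g_j=Cu_j$ of $CZ$ satisfying (4), with $u_j\in Z$. Let $\tau'\ge0$ bound the orders of the $g_j$. Suppose that $C$ annihilates $\pi_l(u+f)\in E'$, where $u\in Z$ and $f\in F_{l+1-\tau}$. Then $Cu\in F_{l+1-\tau}$, so $Cu=\sum_jg_js_j$ with $\operatorname{ord}s_j\ge l+1-\tau-\tau'$. Since $u-\sum_ju_js_j\in Z\cap\ker C$, we obtain
$$u+f\in(Z\cap\ker C)+F_{l+1-\tau-\tau'}.$$
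Rank–nullity now gives $\mu_\tau(Z)\le\mu_\tau(CZ)+\mu_{\tau+\tau'}(Z\cap\ker C)$, which proves (6).

**Step 2: the deficiency.** Define
$$s=\sup_{0\ne Z\subseteq S^D}\frac{\mu(Z)}{\operatorname{rk}Z}\in[1/D,1],\qquad\delta(Z)=s\operatorname{rk}Z-\mu(Z).$$
By (6) and Lemma 10(b),
$$\delta(Z)\ge\delta(CZ)+\delta(Z\cap\ker C).$$
We have $\delta\ge0$ on submodules of $S^D$. Taking $C$ to be the projection on the last block extends this to $(S^D)^n$, by induction on $n$. Consequently $\delta(CZ)\le\delta(Z)$ for all $C$. In particular,
$$\delta(aZ)\le\delta(Z)\quad(a\in R),\qquad\delta(Z+Z')\le\delta(Z)+\delta(Z').\tag{7}$$

**Step 3: the supremum is attained.** From now on, all modules lie in $S^D$. For $e\ge1$, let $\delta_e$ be the infimum of $\delta$ over modules of rank $e$. Since $\mu\le1$, we have $\delta_e\ge se-1$, and modules whose ratio approaches $s$ have bounded rank. Hence there is a largest $e$ with $\delta_e=0$.

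Choose $0<\eta<s$ with $2\eta\le\delta_{e'}$ for all $e'>e$. Let $\mathcal N$ be the set of modules of rank $e$ with $\delta<\eta$. Its members have measure greater than $s(e-1)$, so they are full.

If $Z,Z'\in\mathcal N$, then $Z+Z'$ has rank at most $e$ by (7), and at least $e$ by fullness. By monotonicity of $\mu$, it belongs to $\mathcal N$. By Lemma 10(c), a member of $\mathcal N$ of least degree therefore contains all the others. Its deficiency is at most $\delta_e=0$.

**Step 4: chain conditions.** Call a module *tight* if $\delta=0$. Tight modules are full and have rank at most $1/s\le D$. By Lemma 10(c), every strictly increasing chain of them is finite. Together with (7), this shows that $IZ$ is a tight module whenever $Z$ is tight and $I\subseteq R$.

In particular, non-zero invariant tight modules exist. Choose one, $Z$, of least rank. Every non-zero invariant tight submodule of $Z$ has that same rank. If some $J^nZ$ vanishes, replace $Z$ by the last non-zero term of $Z,JZ,J^2Z,\dots$. This ensures (ii).

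For (i), the tight modules $IZ+J^nZ$ decrease, have equal rank, and contain $IZ$. By Lemma 10(c), their degrees are at most $\deg IZ$ and rise at every strict step. The chain thus stabilizes at some $n_0$. By Lemma 10(a),
$$J^{n_0}Z\subseteq\bigcap_n(IZ+F_n)=IZ.\qquad∎$$

### C.3 Proof of Theorem 5

Take $Z$ from Lemma 11. We first find a specialization $\sigma_1$ such that $I=R\cap\ker\sigma_1$ annihilates $Z$. If $JZ=0$, any specialization works, because $I\subseteq J$.

Otherwise, choose a non-zero element of $J^DZ$ and an integer $N$ greater than its order. Let $\sigma_{\rm gen}$ send $x_b$ to $t$ times a generic $N\times N$ matrix. By (F1), it takes values in a division ring $K=Q((t))$, where $Q$ is a division ring containing the generic matrices.

Let $V_n\subseteq K^D$ be the right $K$-span of $\sigma_{\rm gen}(J^nZ)$. Then $V_{n+1}=\sigma_{\rm gen}(J)V_n\subseteq V_n$, so the chain decreases strictly until it becomes constant. By (F1), $V_D\ne0$. Hence $V_n\ne0$ for all $n$.

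For each $n$, some coefficient of some element of $\sigma_{\rm gen}(J^nZ)$ thus has an entry that is a non-zero polynomial in the generic entries. Over $\mathbb R$ or $\mathbb C$, there is a point at which none of these countably many polynomials vanishes. This point defines $\sigma_1$ with $\sigma_1(J^nZ)\ne0$ for all $n$. Since $\sigma_1(IZ)=0$, Lemma 11(i) forces $IZ=0$.

We conclude by induction on $D$. The kernel $Y$ of $I$ is $R$-invariant and contains $Z\ne0$. If $Y=S^D$, then $I=0$ and we are done. Otherwise, Lemma 10(e) gives an algebra $R'=PRP'\subseteq M_{D'}(S)$ with $1\le D'<D$. Its truncated growth is at most $\gamma$, so there is $\sigma_2$ with $(R'\cap\ker\sigma_2)^{D'}=0$.

Let $\sigma=\sigma_1\oplus\sigma_2$. If $a\in R\cap\ker\sigma$, then $\sigma_2(PaP')=0$. A product of $D'$ such elements therefore maps $S^D$ into $Y$, and one more factor annihilates it. ∎

## D Proof of Theorem 4

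A counting loss of any depth has polynomially bounded $r$. By Lemma 2, it suffices to show that $\liminf r(l)^{1/l}\le1$ makes $\mathcal U$ a counting loss of depth $D$. We may assume $\mathcal U\ne0$.

**Step 1: a matrix representation.** Let $E\in M_D(S)$ collect the transitions that read no label letter, and let $M_a$ collect those that read the label letter $a$. A transition contributes its weight, multiplied by $x_b$ if it reads the prediction letter $b$. Then $E$ has positive order.

Set $\rho(a)=(1-E)^{-1}M_a$ and extend $\rho$ to the free algebra $\Lambda=k\langle\Delta\rangle$. Let $\alpha$ be the row of initial weights, and let $\beta$ be $(1-E)^{-1}$ times the column of final weights. Then
$$U(f):=\sum_{y'}\mathcal U(y',f)\,x_{y'}=\alpha\rho(f)\beta.$$
Let $\mathfrak a$ be the ideal of all $f$ such that $U(ufv)=0$ for all words $u,v$, and put $A=\Lambda/\mathfrak a$.

**Step 2: reduction.** The kernel of the rows $\alpha\rho(u)$ is invariant. If it is non-zero, Lemma 10(e) gives a smaller representation $(\alpha P',P\rho P',P\beta)$ of $U$. The mirror operation applies to the columns $\rho(v)\beta$.

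Repeat until both kernels vanish. The result is a representation $(\tilde\alpha,\tilde\rho,\tilde\beta)$ of size between $1$ and $D$, with $\tilde\rho(f)=P_1\rho(f)P_2$ for fixed matrices $P_1,P_2$.

By Lemma 10(d), finitely many rows $\tilde\alpha\tilde\rho(u_i)$ form a matrix $G$ that is injective on columns. Likewise, finitely many columns $\tilde\rho(v_j)\tilde\beta$ form a matrix $H$ that is injective on rows. By Lemma 10(b), there is $\tau$ such that
$$G\tilde\rho(f)H=[U(u_ifv_j)]_{i,j},\qquad\operatorname{ord}\big(G\tilde\rho(f)H\big)\le\operatorname{ord}\tilde\rho(f)+\tau.$$
Thus $R=\tilde\rho(\Lambda)$ is isomorphic to $A$. Also, the terms of $\tilde\rho(f)$ of degree at most $l$ are linearly determined by the terms of the series $U(u_ifv_j)$ of degree at most $l+\tau$. Hence $\gamma(l)=O(r(l+\tau'))$ for a constant $\tau'$, and Theorem 5 provides $\sigma$ with $R\cap\ker\sigma$ nilpotent.

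**Step 3: linear growth modulo a nilpotent ideal.** The entries of the matrices $\sigma\rho(a)$ are rational functions of $t$. Let $q(t)$ be a common denominator. For $\deg f\le l$, every entry of $\sigma\rho(f)$ is a polynomial of degree $O(l)$ divided by $q(t)^l$. These matrices therefore span a space of dimension $O(l)$.

Since $\sigma\tilde\rho(f)=\sigma(P_1)\,\sigma\rho(f)\,\sigma(P_2)$, the algebra $\sigma(R)$ has at most linear growth. By (F2), $A$ has a nilpotent ideal $\mathfrak n$ such that $B=A/\mathfrak n$ is semiprime and finite over its center. The center is finitely generated by the Artin–Tate lemma, and it has Krull dimension at most one. By Noether normalization, $B$ is a finite module over $k[\bar z]$ for a central element $\bar z$. By Lemma 10(d), $\mathfrak n^D=0$.

**Step 4: the counting transducer.** Take $k=\mathbb R$. Lift $\bar z$ and a set of module generators of $B$ to elements $z$ and $b_1=1,b_2,\dots,b_m$ of $\Lambda$. For each $i$ and each letter $a$, write
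$$b_ia=\sum_jp_{iaj}(z)\,b_j+\nu_{ia},\tag{8}$$
where the $p_{iaj}$ are polynomials and the class of $\nu_{ia}$ lies in $\mathfrak n$. Use the $\nu_{ia}$ and the $b_i$ as marker symbols.

The transducer $\mathcal T$ starts in state $1$. On reading $a$ in state $i$, it has the following transitions:

- for each term $\lambda z^n$ of $p_{iaj}$, it writes $z^n$ with weight $\lambda$ and moves to state $j$;
- it writes $\nu_{ia}$ with weight $1$ and moves to state $1$.

If the input ends in state $i$, it writes $b_i$.

Let $[\omega]\in\Lambda$ be the product denoted by an output word $\omega$. Induction using (8) gives $y=\sum_\omega\mathcal T(y,\omega)[\omega]$. If $\omega$ contains at least $D$ markers $\nu_{ia}$, then $[\omega]\in\mathfrak a$. We discard these paths by keeping the number of markers in the state. The result is a counting transducer of depth $D$, and
$$\mathcal U(y',y)=\sum_\omega\mathcal U(y',[\omega])\,\mathcal T(y,\omega).$$
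Finally, $\mathcal T'(y',\omega)=\mathcal U(y',[\omega])$ is computed by a weighted transducer. Indeed, each symbol of $\omega$ acts through $\rho$ by a fixed matrix of rational series, and each such series is computed by a weighted automaton on $y'$. This proves (2). ∎

## E Proofs for Sections 4 and 5

**Proof of Proposition 7.** Let $f$ be computed by an integer-weighted automaton and vanish on the empty word. Then
$$\mathcal U(y',y)=\mathbb 1_{y'=y}-2f(y')^2$$
is computed by a transducer. Let $Z_l$ be the zero set of $f$ in $\mathcal Y_l$. Only predictions in $Z_l$ can be optimal.

Regressing the indicators of the elements of $Z_l$ gives $\operatorname{CCdim}(\ell)\le|Z_l|$. Restricting labels and predictions to $Z_l$ leaves a zero-one loss, so Appendix B gives $\operatorname{CCdim}(\ell)\ge|Z_l|-2$.

For the first claim, let $f=n^2-m$ on $\{0,1\}^n\#^m$ and $f=1$ on all other words. Then $|Z_l|=2^{\Theta(\sqrt l)}$.

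For the second, take an instance $(\varphi_1,\varphi_2)$ of Post's correspondence problem over an alphabet $\Sigma$ disjoint from $\{0,1\}$. On words in $w\{0,1\}^*$ with $w\in\Sigma^+$, let $f$ be the difference of injective positional encodings of $\varphi_1(w)$ and $\varphi_2(w)$. Let $f=1$ on all other non-empty words. If the instance has no solution, then $|Z_l|=1$. Otherwise, $|Z_l|\ge2^{l-O(1)}$.

Both choices of $f$ are computed by weighted automata, which are closed under sums, pointwise products and restriction to regular languages. ∎

**Proof of Theorem 8.** The dimension bound follows from Theorem 4. Fix $x$ and let $\overline q(y')=\mathbb E[\overline\ell(y',y)\mid x]$. For any constant $C$, the conditional target regret is at most
$$2\max_{y'}|h(x,y')-\overline q(y')-C|.$$
Let $t$ be the conditional surrogate regret. For $\mathsf L_{\rm quad}$, we have $t=\|g(x)-\mathbb E[\mathcal T(y,\cdot)\mid x]\|_2^2$, and the Cauchy–Schwarz inequality gives the stated $\Gamma$.

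For $\mathsf L_{\log}$, put $\hat q_j=1/(1+e^{-g_j(x)})$. By Pinsker's inequality for Bernoulli distributions,
$$t=\frac1d\sum_j\mathrm{KL}\big(\overline q(a_j)\,\|\,\hat q_j\big)\ge\frac2d\sum_j\big(\overline q(a_j)-\hat q_j\big)^2.$$
Since $|\lambda_j|\le1$, the target regret is at most $2\sum_j|\overline q(a_j)-\hat q_j|\le d\sqrt{2t}$. In both cases, taking expectations and applying Jensen's inequality gives (1). ∎

## F Proof of Theorem 9

**Sufficiency.** By multilinearity, (3) says that $A$ satisfies a polynomial identity. The rank $r(l)$ is at most the dimension of the span of $\mathcal Y_l$ in $A$, which is polynomially bounded by (F3). By Theorem 4, $\mathcal U$ is a counting loss.

**Necessity.** Apply Steps 1–3 of Appendix D with $k=\mathbb C$. The algebra $B$ is semiprime and Noetherian, so it has finitely many minimal primes and their intersection is zero. Fix one of them, $\mathfrak p$.

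Invert the non-zero elements of the image of $\mathbb C[\bar z]$ in $B/\mathfrak p$. This embeds $B/\mathfrak p$ in a finite-dimensional simple algebra over $\mathbb C$ or $\mathbb C(z)$. In either case that algebra is $M_m(K)$ for a field $K$, by (F4) in the second.

We show that $m\le D$, and may assume $m\ge2$. Let $\mathfrak q$ be the intersection of the other minimal primes, or $B$ if there are none. Its image in $B/\mathfrak p$ is a non-zero ideal, whose localization is all of $M_m(K)$. Hence some $a\in\mathfrak q$ maps to a non-zero scalar multiple of the nilpotent Jordan block of size $m$.

Then $a^m\in\mathfrak p\cap\mathfrak q=0$ and $a^{m-1}\ne0$. A lift of $a$ to $R\cong A$ is nilpotent, so its $D$th power vanishes by Lemma 10(d). Thus $m\le D$.

By (F4), $s_{2D}$ vanishes on every $B/\mathfrak p$, and hence on $B$. Its values on $A$ lie in $\mathfrak n$, and $\mathfrak n^D=0$ gives (3).

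**Decidability.** Give each of the $2D^2+3$ words in (3) its own tape. Each term in the expansion of (3) is computed by running $\mathcal U$ on the label tapes in the order prescribed by that term. The signed sum is therefore computed by a multitape automaton with weights in $\mathbb Q$.

Split the transitions so that each reads exactly one letter, and clear denominators. This multiplies the value on each input by a non-zero number. Separating positive from negative paths, and replacing integer weights by multiplicities, reduces the vanishing of the automaton to (F5). ∎
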